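\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Aff}{\mathcal{I}}
\newcommand{\Cm}{C^{(m)}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Learning Capacity and the Tail of the Generalization Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large the gap between empirical and true risks can be in a single run of a learning machine of given learning capacity. Alabdulmohsin proved that a capacity of $C$ bounds the mean of this gap by $C$. A later claim that the gap also concentrates rests on an inequality that is contradicted by a counterexample of Harutyunyan, Ver Steeg, and Galstyan. We prove that capacity nevertheless controls the whole distribution of the gap. For $m$ training examples and any loss in $[0,1]$, the mean square of the gap is at most $1.54\,(C+4/m)$, and the gap reaches $t$ in absolute value with probability at most $(C+4/m)/\Psi(t)$, where $\Psi$ is an explicit function of order $t^2$. The tail bound is asymptotically exact, including its constant, for all $t<1/2$ whenever $mC\to\infty$. Consequently, vanishing capacity is equivalent to uniform generalization in probability, but the worst expected absolute gap is $(\pi e/8)^{1/4}\sqrt{C}$ to first order, and the previously claimed linear rate is false. Finally, we show that it suffices to measure capacity on a small neighborhood of the data distribution, whose critical radius is of order $1/m$.
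\end{abstract}

\section{Introduction}
We work in Vapnik's General Setting of Learning \cite{vapnik}. A learning machine $\LL$ observes a training set $S_m=(Z_1,\ldots,Z_m)$ of independent examples with a common unknown distribution $P$ and returns a possibly random hypothesis $H$, such as a classifier or a list of centroids. For a loss function $L_H(z)\in[0,1]$, the \emph{generalization gap} is the empirical risk of $H$ minus its true risk:
\begin{equation}\label{eq:gap}
G=\frac1m\sum_{i=1}^m L_H(Z_i)-\E_{Z\sim P}\,L_H(Z).
\end{equation}

Alabdulmohsin \cite{source,nips15} measured the dependence between $H$ and one random training example in total variation. He called this quantity the \emph{mutual affinity}, written here as $\Aff(P)$, and called its supremum over $P$ the \emph{learning capacity} $\Cm(\LL)$. His main theorem is the tight bound
\begin{equation}\label{eq:source}
|\E\,G|\le \Aff(P)\le \Cm(\LL).
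\end{equation}
However, a machine is usually trained once. Eq.~\eqref{eq:source} leaves open the possibility that $G$ is large in every run and that its mean is small only because of cancellation. We would therefore like to bound $|G|$ itself, with no assumption beyond small capacity.

This question has an unusual history. In \cite[Theorem 4]{conc} (see also \cite{aistats,entropy}), it was stated that
\begin{equation}\label{eq:claim}
\PP\{|G|\ge t\}\le\frac{5}{2t}\Big[\Aff(P)+\sqrt{\tfrac{\log 9}{25m}}\Big],
\qquad\text{and hence}\qquad
\PP\{|G|\ge t\}\le\frac{5}{2t}\Big[\Cm(\LL)+\sqrt{\tfrac{\log 9}{25m}}\Big].
\end{equation}
Later, Harutyunyan, Ver Steeg, and Galstyan \cite{hvg} constructed, for every $m$ that is a power of two, a machine, a distribution, and a loss with
\begin{equation}\label{eq:hvg}
\Aff(P)=0\qquad\text{and}\qquad \PP\{|G|\ge 1/4\}\ge 1/2.
\end{equation}
This contradicts the first inequality in Eq.~\eqref{eq:claim} and leaves the second without a proof. It also explains why bounds based on individual examples, such as those of \cite{bu,wasserstein}, concern only the mean of $G$; a further obstruction is given in \cite{frey}. The information-theoretic bounds on $|G|$ that we know of need other quantities: information about the entire training set \cite{xu}, about pairs of examples \cite{hvg}, or about membership given an entire supersample \cite{sz,hvg}. To our knowledge, no valid argument has shown that vanishing capacity forces $G\to0$ in probability at any rate.

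In this paper, we prove that it does, and we find the exact rate. Writing $\Phi$ for the standard normal distribution function, we show that
\begin{equation}\label{eq:intro}
\PP\{|G|\ge t\}\le\frac{\Cm(\LL)+4/m}{\Psi(t)},
\qquad \Psi(t)=t\,\sup_{s>0}\,e^{-s^2/2}\big(2\Phi(2st)-1\big),
\end{equation}
and that $\Psi(t)$ cannot be increased at any $t<1/2$. Since $\Psi(t)$ is of order $t^2$, the second inequality in Eq.~\eqref{eq:claim} turns out to be false as well. The reason Eq.~\eqref{eq:intro} can coexist with Eq.~\eqref{eq:hvg} is that capacity is a supremum over distributions. A machine may hide the sign of its gap when the data come from $P$, but it cannot also hide it when they come from a random pool of about $m^2$ points drawn from $P$.

Several ingredients are borrowed. Comparing sampling from a pool with and without replacement is classical \cite{df}, and it underlies the ``sample--resample'' arguments of distribution-free inference \cite{mlb}. In the usual form of those arguments, the pool is so large that repetitions are rare. We need a pool in which repetitions have constant probability, and we dispose of them by a positivity argument. The use of a supersample to expose hidden dependence appears in \cite{sz,hvg}, and our test is a correlation test of the kind used in tracing attacks \cite{trace}. Our extremal machine takes from \cite{hvg} the ideas of hiding the sign of the gap and of returning pure noise when an example is repeated.

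We begin with notation and basic concepts. We then prove Eq.~\eqref{eq:intro} and construct machines that attain it. Afterwards, we draw consequences for stability, for side information, and for a local version of capacity. The longer calculations are in the appendices.

\section{Notation}
For each $m$, a learning machine is a Markov kernel from $\Z^m$ to a hypothesis space. The spaces are arbitrary measurable spaces, and the machine need not be invariant to permutations. A \emph{loss} is a measurable function $(h,z)\mapsto L_h(z)\in[0,1]$. Random losses that satisfy the Markov chain $S_m\to H\to L_H$ of \cite{source} are covered by appending their independent randomness to $H$, which leaves mutual affinity unchanged.

Given $P$ and a loss, we write
\begin{equation*}
f_h(z)=L_h(z)-\E_{Z\sim P}L_h(Z),\qquad v_h=\E_{Z\sim P}\,f_h(Z)^2 .
\end{equation*}
Thus $|f_h|\le1$, $v_h\le 1/4$, and $G=\frac1m\sum_i f_H(Z_i)$.

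Throughout, $\xi$ is a standard normal variable, $\mu=\E|\xi|=\sqrt{2/\pi}$, and
\begin{equation}\label{eq:chi}
\chi(y)=2\Phi(y)-1=\mu\, y\int_0^1e^{-y^2u^2/2}\,du .
\end{equation}
The function $\chi$ is odd and increasing. Finally, $\1\{\cdot\}$ is an indicator, $y_+=\max\{y,0\}$, and $\sgn y$ equals $1$ for $y>0$ and $-1$ otherwise.

\section{Fundamental Concepts}
\subsection{Affinity and Capacity}
\begin{definition}[Alabdulmohsin \cite{source}]
Let $S_m\sim P^m$ and let $Z_{trn}$ be the example in a uniformly random position of $S_m$. The mutual affinity $\Aff(P)$ is the total variation distance between the law of $(Z_{trn},H)$ and the product of its marginals. The learning capacity is $\Cm(\LL)=\sup_P\Aff(P)$.
\end{definition}

Total variation distance is the largest difference between the two expectations of a $[0,1]$-valued function. Hence, as in \cite[Theorem 1]{source},
\begin{equation}\label{eq:dual}
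\Aff(P)=\sup_{L}\;\E\,G,
\end{equation}
where the supremum is over all losses.

\subsection{The Price of a Gap}
Our second concept will turn out to be the amount of capacity that a machine must spend in order to have a gap of size $t$.

\begin{definition}[Price]
For $s\ge0$ and $0\le t\le1$, let $\psi_s(t)=e^{-s^2/2}\,t\,\chi(2st)$. The price of $t$ is $\Psi(t)=\sup_{s>0}\psi_s(t)$.
\end{definition}

\begin{lemma}\label{lem:price}
The supremum defining $\Psi(t)$ can be restricted to $0<s\le1$. For $s>0$, the function $\psi_s(t)$ increases with $t$, while $\psi_s(t)/t^2$ and $\Psi(t)/t^2$ do not increase. Moreover,
\begin{equation*}
0.65\,t^2\le\psi_{0.7}(t)\le\Psi(t)\le\sqrt{\tfrac{8}{\pi e}}\;t^2\le 0.97\,t^2,
\qquad \lim_{t\to0}\frac{\psi_1(t)}{t^2}=\sqrt{\tfrac{8}{\pi e}} .
\end{equation*}
\end{lemma}
\begin{proof}
Write
\[
\frac{\psi_s(t)}{t^2}=2se^{-s^2/2}\cdot\frac{\chi(2st)}{2st}.
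\]
By Eq.~\eqref{eq:chi}, $\chi(y)/y$ decreases from $\mu$ on $y>0$. The factor $se^{-s^2/2}$ is largest at $s=1$. Together with $\psi_{0.7}(1)=0.656\ldots$, these facts give all the claims.
\end{proof}

\subsection{The Sign Test}
Lastly, we need to know how well the sign of a number can be read through the noise of a sum of losses. We add Gaussian noise so that the answer hardly depends on the variance of the loss.

\begin{lemma}\label{lem:sign}
Fix $h$ and integers $1\le n\le N$. Let $Y_1,\ldots,Y_n\sim P$ and $\xi$ be independent, and put $V=nv_h+N(\frac14-v_h)$. Then $n/4\le V\le N/4$, and for every real $A$,
\begin{equation*}
\bigg|\,\E\sgn\Big(A+\sum_{j=1}^nf_h(Y_j)+\xi\sqrt{N(\tfrac14-v_h)}\Big)-\chi\Big(\frac{A}{\sqrt V}\Big)\bigg|\le\frac{1.12}{\sqrt n}.
\end{equation*}
\end{lemma}
\begin{proof}
The bounds on $V$ follow from $0\le v_h\le1/4$. The Berry--Esseen theorem \cite{shevtsova} states that a sum of independent centered variables $X_j$ with total variance $V$ has a distribution function within $0.56\,V^{-3/2}\sum_j\E|X_j|^3$ of $\Phi(\cdot/\sqrt V)$. The Gaussian term contributes nothing to this bound, since it can be split into arbitrarily many i.i.d.\ pieces. If $p$ is the true risk of $h$ and $u=p(1-p)$, convexity gives
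\[
\E|f_h(Y_j)|^3\le p(1-p)^3+(1-p)p^3=u(1-2u)\le1/8.
\]
So the two distribution functions differ by at most $0.56\,(n/8)(n/4)^{-3/2}=0.56/\sqrt n$, and the expected signs differ by at most twice this amount.
\end{proof}

\section{Main Results}
Our first theorem has the same hypothesis as Eq.~\eqref{eq:source}, but the absolute value is now inside the expectation.

\begin{theorem}\label{thm:main}
For every learning machine $\LL$, every $m\ge1$, every distribution $P$, every loss, and every $0<s\le1$,
\begin{equation}\label{eq:main}
\E\,\psi_s(|G|)\le\Cm(\LL)+\frac4m .
\end{equation}
In particular, for all $0<t\le1$,
\begin{equation}\label{eq:tail}
\PP\{|G|\ge t\}\le\frac{\Cm(\LL)+4/m}{\Psi(t)}
\qquad\text{and}\qquad
\E\,G^2\le1.54\Big(\Cm(\LL)+\frac4m\Big).
\end{equation}
\end{theorem}
\begin{proof}
Eq.~\eqref{eq:tail} follows from Eq.~\eqref{eq:main} by Markov's inequality and Lemma \ref{lem:price}. Since $\psi_s\le1$, we may assume that $m\ge5$. Put $N=\lfloor m^2/s^2\rfloor\ge m^2$.

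First, we run the machine on a random distribution. Draw a pool $Y_1,\ldots,Y_N\sim P$, labels $I_1,\ldots,I_m$ uniform on $\{1,\ldots,N\}$, and $\xi$, all independently. Give the machine the examples $Z_i=Y_{I_i}$ and let $H$ be its output. Keeping $f_h$ and $v_h$ defined with respect to $P$, set
\begin{equation}\label{eq:test}
\phi(h)=\sgn\Big(\sum_{j=1}^Nf_h(Y_j)+\xi\sqrt{N(\tfrac14-v_h)}\Big),
\qquad \bar f=\frac1m\sum_{i=1}^mf_H(Z_i).
\end{equation}
Given the pool and $\xi$, the examples are i.i.d.\ from the empirical distribution of the pool, and $\frac12+\phi(h)\big(L_h(z)-\frac12\big)$ is a fixed loss. Applying Eq.~\eqref{eq:dual} to this distribution and this loss, and then averaging, gives
\begin{equation}\label{eq:pool}
\Cm(\LL)\ge\E\Big[\phi(H)\Big(\bar f-\frac1N\sum_{j=1}^Nf_H(Y_j)\Big)\Big].
\end{equation}

Second, we condition the other way, on $\mathcal F=\sigma(I_1,\ldots,I_m,S_m,H)$. Let $D$ be the number of distinct labels. Write $\sum_jf_H(Y_j)=A+A'$, where $A$ is the sum over the $D$ indices that were used and $A'$ is the sum over the others. Then $A$ is $\mathcal F$-measurable and $|A|\le m$. Given $\mathcal F$, the $N-D$ unused points are i.i.d.\ from $P$ and $\xi$ is an independent standard normal. In particular, $\E|A'|\le\sqrt N/2$. Also, $\E|m\bar f-A|\le\E(m-D)\le\binom m2/N\le1/2$. Hence Eq.~\eqref{eq:pool} yields
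\begin{equation*}
\Cm(\LL)\ge\frac1m\E[\phi(H)A]-\frac1{2m}-\frac{m+\sqrt N/2}{N}\ge\frac1m\E[\phi(H)A]-\frac2m .
\end{equation*}
Now apply Lemma \ref{lem:sign} given $\mathcal F$, with $n=N-D\ge m^2-m$. Its error is at most $2/m$, and $V\le N/4$. Therefore
\begin{equation}\label{eq:positive}
\Cm(\LL)+\frac4m\ge\E\Big[\frac{|A|}{m}\,\chi\Big(\frac{2|A|}{\sqrt N}\Big)\Big].
\end{equation}

Third, the integrand in Eq.~\eqref{eq:positive} is nonnegative, whatever the machine does when labels are repeated. We may therefore keep only the event $D=m$. Given this event, $S_m\sim P^m$, so $A/m$ has the law of $G$. Since $N-m+1>m^2/s^2-m\ge m(m-1)/s^2$,
\begin{equation*}
-\log\PP\{D=m\}=-\sum_{i<m}\log\Big(1-\frac iN\Big)\le\sum_{i<m}\frac{i}{N-i}\le\frac{m(m-1)}{2(N-m+1)}\le\frac{s^2}2 .
\end{equation*}
Because $m/\sqrt N\ge s$, the right-hand side of Eq.~\eqref{eq:positive} is at least $e^{-s^2/2}\,\E\big[|G|\,\chi(2s|G|)\big]$.
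\end{proof}

The proof examines one family of distributions and discards all runs with a repeated label. The next machine is designed so that neither step loses anything.

\begin{example}[Hidden-Sign Machine]\label{ex:machine}
Let $0<t\le1/2$, $m\ge2$, $\Z=\{1,\ldots,m^3\}$, and $\theta=m-m^{2/3}$. The machine $\MM_t$ works as follows.
\begin{enumerate}
\item It draws a uniform sign $\sigma$ and an independent Poisson variable $K$ of mean $\theta$.
\item If $K\le m$, it selects $K$ of the $m$ positions uniformly at random. If the selected examples are all different, it lets $U\subseteq\Z$ be the set of them. In every other case, $U=\emptyset$.
\item It returns $H\in\{-1,1\}^{\Z}$, whose coordinates are drawn independently with means $\E[H_z\,|\,\sigma,U]=2t\sigma\,\1\{z\in U\}$.
\end{enumerate}
This machine is invariant to permutations and has a finite hypothesis space. The sign $\sigma$ is not part of its output.
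\end{example}

To bound the capacity of $\MM_t$, we must show that no distribution reveals more than a large uniform pool does. This is the content of the following inequality.

\begin{lemma}\label{lem:gauss}
Let $0<\tau\le1$, let $(\lambda_z)$ be finitely many nonnegative numbers, and put $q_z=\lambda_z/(1+\lambda_z)$. For independent uniform signs $h_z$, define
\begin{equation*}
\Gamma=\prod_z(1+\lambda_z)e^{-\lambda_z}\cdot\frac12\,\E\,\Big|\prod_z(1+\tau q_zh_z)-\prod_z(1-\tau q_zh_z)\Big| .
\end{equation*}
Then $\Gamma\le\sup_{u>0}e^{-u^2/2}\chi(\tau u)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

\begin{lemma}\label{lem:machine}
The hidden-sign machine satisfies
\begin{equation}\label{eq:capM}
\Cm(\MM_t)\le\Psi(t)+\frac{15}{m}+e^{-m^{1/3}/2}.
\end{equation}
If $P$ is uniform, $L_h(z)=(1+h_z)/2$, and $t=t_m$ satisfies $mt_m^2\to\infty$, then $\sigma G/t_m\to1$ in probability.
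\end{lemma}
\begin{proof}
Fix any $P$ and any loss, and put $\tau=2t$ and $\lambda_z=\theta P(z)$. Unselected examples are independent of $H$. So $m\,\E G=\E\sum_zN_zf_H(z)$, where $N_z$ counts the selected examples equal to $z$.

Consider the ideal experiment in which $K$ i.i.d.\ examples are selected even when $K>m$, and let $E$ be the value of $\E\sum_zN_zf_H(z)$ in it. By the Chernoff bound for the Poisson distribution,
\begin{equation}\label{eq:ideal}
|m\,\E G-E|\le\E[K\1\{K>m\}]=\theta\,\PP\{K\ge m\}\le m\,e^{-(m-\theta)^2/(2m)}=m\,e^{-m^{1/3}/2}.
\end{equation}
In the ideal experiment, the $N_z$ are independent Poisson variables with means $\lambda_z$. The event that all $N_z\le1$ has probability $\omega=\prod_z(1+\lambda_z)e^{-\lambda_z}$, and given this event the $N_z$ are independent Bernoulli variables with means $q_z=\lambda_z/(1+\lambda_z)$. Given $\sigma$ and the counts, the density of $H$ with respect to the uniform distribution is $\prod_y(1+\sigma\tau h_y)^{N_y}$ on this event and $1$ off it. Writing $\Pi_\sigma(h)=\prod_y(1+\sigma\tau q_yh_y)$, with $h$ uniform and independent of $\sigma$, we obtain
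\begin{equation*}
E=\E_{h,\sigma}\sum_zf_h(z)\bigg[\lambda_z+\omega\Big(\frac{\lambda_z(1+\sigma\tau h_z)}{1+\lambda_z(1+\sigma\tau h_z)}\,\Pi_\sigma(h)-\frac{\lambda_z}{1+\lambda_z}\Big)\bigg].
\end{equation*}
Replace both fractions by their numerators. Since $0\le y-y/(1+y)\le y^2$ for $y\ge0$, and since $\Pi_\sigma\ge0$ has mean one, this costs at most $5\omega\sum_z\lambda_z^2$. The elementary inequality $e^\lambda\ge(1+\lambda)(1+\lambda^2/3)$ gives $1/\omega\ge\sum_z\lambda_z^2/3$, so the cost is at most $15$. Using $\sum_z\lambda_zf_h(z)=0$, we are left with
\begin{equation*}
E\le15+\omega\tau\,\E_h\Big[\frac{\Pi_{1}(h)-\Pi_{-1}(h)}{2}\sum_z\lambda_zh_zf_h(z)\Big].
\end{equation*}
The inner sum is at most $\theta\sqrt{v_h}\le m/2$ in absolute value. Hence $E\le15+mt\,\Gamma\le15+m\Psi(t)$ by Lemma \ref{lem:gauss}. With Eqs.~\eqref{eq:dual} and \eqref{eq:ideal}, this proves Eq.~\eqref{eq:capM}.

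For the second claim, with probability tending to one all $m$ examples are different and $K\le m$. In that case,
\[
G=\frac12\sum_z\Big(\frac{\1\{z\in S_m\}}{m}-\frac1{m^3}\Big)H_z .
\]
Given $S_m$, $U$, and $\sigma$, this has mean $\sigma tK(m^{-1}-m^{-3})$ and variance at most $1/(4m)$. Since $K/m\to1$ in probability, Chebyshev's inequality completes the proof.
\end{proof}

We can now show that the tail bound is exact. Let $T_m(c,t)$ be the supremum of $\PP\{|G|\ge t\}$ over all machines with $\Cm(\LL)\le c$, all distributions, and all losses.

\begin{theorem}\label{thm:exact}
Fix $t_*<1/2$. For any sequences $0<t_m\le t_*$ and $c_m>0$ with $mc_m\to\infty$,
\begin{equation*}
T_m(c_m,t_m)=(1+o(1))\,\min\Big\{1,\;\frac{c_m}{\Psi(t_m)}\Big\}.
\end{equation*}
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:main}. For the lower bound, replace $t_m$ by $\max\{t_m,\min\{t_*,\sqrt{c_m}\}\}$. This cannot increase the left-hand side, and it leaves the minimum unchanged because $\Psi(t)\le t^2$. So we may assume that $mt_m^2\to\infty$.

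Fix $\gamma>1$ with $\gamma t_*\le1/2$. By Lemmas \ref{lem:price} and \ref{lem:machine}, for large $m$,
\[
\Cm(\MM_{\gamma t_m})\le\gamma^2\Psi(t_m)+O(1/m)\le\gamma^3\Psi(t_m).
\]
Let $\LL$ run $\MM_{\gamma t_m}$ with probability $p_m=\min\{1,c_m/(\gamma^3\Psi(t_m))\}$ and return independent uniform signs otherwise. This multiplies every expected gap by $p_m$, so $\Cm(\LL)\le c_m$. For the distribution and the loss of Lemma \ref{lem:machine}, we have $\PP\{|G|\ge t_m\}\ge(1-o(1))\,p_m$. Now let $\gamma\to1$.
\end{proof}

\begin{example}\label{ex:false}
For large $m$, the machine $\MM_{0.1}$ has capacity below $0.01$. The second inequality in Eq.~\eqref{eq:claim} would then give $\PP\{|G|\ge0.05\}\le1/2+o(1)$, whereas this probability tends to one by Lemma \ref{lem:machine}. Taking $t$ smaller shows that no constant in place of $5/2$ repairs the inequality.
\end{example}

\section{Interpreting the Tail Bound}
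We now look at three consequences. They concern which machines generalize, what happens when a machine reveals slightly more, and how many distributions have to be examined.

\subsection{Learning Capacity and Generalization in Probability}
In \cite{source}, a machine is said to have \emph{finite capacity} if $\Cm(\LL)\to0$. This is shown there to be equivalent both to algorithmic stability and to generalization in expectation. The following stronger equivalence was asserted in \cite{conc} on the basis of Eq.~\eqref{eq:claim}. Its third condition is a form of the robust generalization of \cite{cummings}.

\begin{corollary}\label{cor:equiv}
The following are equivalent as $m\to\infty$, where the suprema are over all distributions and all losses:
\begin{enumerate}
\item $\LL$ has finite capacity;
\item $\sup\E\,G^2\to0$;
\item $\sup\PP\{|G|\ge t\}\to0$ for every $t>0$.
\end{enumerate}
\end{corollary}
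\begin{proof}
The first condition implies the second by Theorem \ref{thm:main}, and the second implies the third by Markov's inequality. Finally, $\Cm(\LL)\le t+\sup\PP\{|G|\ge t\}$ by Eq.~\eqref{eq:dual}.
\end{proof}

The two kinds of generalization are equivalent, but their rates differ. At capacity $c$, the mean of $G$ is at most $c$, while the mean of $|G|$ can be of order $\sqrt c$.

\begin{corollary}\label{cor:abs}
Suppose that $c_m\to0$ and $mc_m\to\infty$. Over all machines with $\Cm(\LL)\le c_m$, all distributions, and all losses,
\begin{equation*}
\sup\E\,|G|=(1+o(1))\,\Big(\frac{\pi e}{8}\Big)^{1/4}\sqrt{c_m}.
\end{equation*}
\end{corollary}
\begin{proof}
For $t_m=(\pi e/8)^{1/4}\sqrt{c_m}$, we have $\Psi(t_m)\le c_m$. So $T_m(c_m,t_m)\to1$, which gives the lower bound. For the upper bound, fix $0<\delta<1$ and put $c'=c_m+4/m$. If $|G|\le\delta$, then $G^2\le\delta^2\psi_1(|G|)/\psi_1(\delta)$. By Theorem \ref{thm:main},
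\begin{equation*}
\E|G|\le\sqrt{\E\big[G^2\1\{|G|\le\delta\}\big]}+\PP\{|G|>\delta\}\le\sqrt{\frac{\delta^2c'}{\psi_1(\delta)}}+\frac{c'}{\psi_1(\delta)} .
\end{equation*}
Divide by $\sqrt{c_m}$, let $m\to\infty$, and then let $\delta\to0$ using Lemma \ref{lem:price}.
\end{proof}

\subsection{Learning Capacity and Side Information}
Reporting an extra statistic along with $H$ cannot lower capacity \cite{source}. Theorem \ref{thm:main} limits how much it can raise it.

\begin{corollary}\label{cor:side}
Suppose $\LL$ returns $H$ and $\LL'$ returns $(H,J)$, where $J\in\{1,\ldots,r\}$ may depend arbitrarily on the training set and on the internal randomness of $\LL$. Then
\begin{equation*}
\Cm(\LL')\le\sqrt{1.54\,r\,\big(\Cm(\LL)+4/m\big)} .
\end{equation*}
\end{corollary}
\begin{proof}
A loss for $\LL'$ is a list of $r$ losses for $\LL$. If their gaps are $G_1,\ldots,G_r$, the gap of $\LL'$ is $G_J$, and $\E\,G_J\le(\sum_j\E\,G_j^2)^{1/2}$. Apply Eqs.~\eqref{eq:dual} and \eqref{eq:tail}.
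\end{proof}

Thus finite capacity survives the release of any bounded number of bits. The square root is necessary, although a linear bound was stated in \cite[Theorem 3]{conc}. Indeed, if $\MM_t$ also reports $\sigma$, the loss $(1+\sigma H_z)/2$ shows that its capacity rises from at most $t^2+o(1)$ to at least $t-o(1)$.

\subsection{Local Learning Capacity}
By Eq.~\eqref{eq:hvg}, the mutual affinity at $P$ alone does not control $|G|$. By Theorem \ref{thm:main}, its supremum over all distributions does. It is natural to ask where the change occurs.

\begin{definition}[Local Capacity]
For $0<\eta\le1$, let $\Cm_\eta(\LL,P)$ be the supremum of $\Aff(Q)$ over all distributions $Q$ within total variation distance $\eta$ of $P$.
\end{definition}

\begin{theorem}\label{thm:local}
There is an absolute constant $c_0$ such that, for every machine, distribution $P$, and loss, and for all $m\ge1$ and $s,\eta\in(0,1]$,
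\begin{equation*}
\E\,\psi_s(|G|)\le\Cm_\eta(\LL,P)+\frac{c_0}{\eta m}.
\end{equation*}
Hence both bounds in Eq.~\eqref{eq:tail} hold with this right-hand side in place of $\Cm(\LL)+4/m$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

So vanishing local capacity implies $G\to0$ in probability whenever $\eta m\to\infty$. The implication fails whenever $\eta m\to0$. To see this, note that moving $P$ by $\eta$ moves the law of $(Z_{trn},H)$ by at most $m\eta$ and the product of its marginals by at most $(m+1)\eta$. The machines of Eq.~\eqref{eq:hvg} therefore have local capacity at most $(2m+1)\eta$.

\section{Conclusions}
Learning capacity is defined through the mean of the generalization gap, yet it governs the distribution of the gap as well. Our findings are the following:
\begin{enumerate}
\item A machine has finite capacity if and only if it generalizes in probability, uniformly over distributions and losses.
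\item For $t<1/2$, the least capacity at which a gap of size $t$ can occur with probability $p$ is asymptotically $p\,\Psi(t)$.
\item At a small capacity $c$, both the expected absolute gap and the capacity after releasing one more bit can be of order $\sqrt c$, and they are always $O(\sqrt{c+1/m})$.
\item Only distributions close to the true one matter, and the critical distance is of order $1/m$.
\end{enumerate}
Theorem \ref{thm:main} holds for all values of the parameters. We have not determined the exact tail when $t\ge1/2$ or when the capacity is $O(1/m)$, and we do not claim that the constant $1.54$ in the mean-square bound is optimal.

\appendices
\section{Proof of Lemma \ref{lem:gauss}}\label{app:gauss}
We first need an estimate for sums of random signs. Its proof uses Stein's method in the zero-bias form, as in \cite{goldstein}. The general bound of that paper has $\rho$ in place of $\rho/4$, which is too weak for our purpose.

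\begin{lemma}\label{lem:khin}
Let $W=\sum_ia_ih_i$ be a finite sum, where the $h_i$ are independent uniform signs, $a_i>0$, and $\sum_ia_i^2=1$. With $\rho=\sum_ia_i^3$, we have $\E|W|\le\min\{1,\;\mu+\rho/4\}$.
\end{lemma}
\begin{proof}
Clearly $\E|W|\le1$. Let $r=a_1$ be the largest coefficient and put $W_i=W-a_ih_i$.

Suppose first that $r\ge1/\sqrt2$. Since $(y-r)_+\le y^2/(4r)$,
\[
\E|W|=\E\max\{r,|W_1|\}\le r+\frac{1-r^2}{4r}.
\]
The function $3r+1/r-r^3$ is decreasing, and it equals $9/(2\sqrt2)<3.19<4\mu$ at $r=1/\sqrt2$. Hence $\E|W|\le\mu+r^3/4\le\mu+\rho/4$.

Now suppose that $r<1/\sqrt2$. The Mills ratio $R(x)=\int_0^\infty e^{-xu-u^2/2}du$ satisfies $R'=xR-1$ and $R(0)=R''(0)=1/\mu$. So $F(x)=\sgn(x)\,(\mu R(|x|)-1)$ is continuously differentiable and solves $F'(x)-xF(x)=|x|-\mu$. In the sense of distributions, its derivative $g=F'$ satisfies
\[
g''=2\delta_0-\zeta(|x|),\qquad \zeta(x)=\mu\int_0^\infty u^3e^{-xu-u^2/2}\,du .
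\]
The function $\zeta$ is positive, convex, and decreasing. Since $R(1)=0.6556\ldots$, we have $\zeta(1)=\mu(3-4R(1))>0.3$.

Averaging over $h_i$ in the $i$th term and then integrating by parts twice,
\begin{align}
\E|W|-\mu=\E[g(W)-WF(W)]
&=\sum_ia_i^2\,\E\bigg[\frac{g(W_i+a_i)+g(W_i-a_i)}2-\frac1{2a_i}\int_{-a_i}^{a_i}g(W_i+u)\,du\bigg]\notag\\
&=\sum_ia_i^2\,\E\int_{-a_i}^{a_i}\frac{a_i^2-u^2}{4a_i}\,g''(W_i+u)\,du\notag\\
&=\sum_i\Big[\frac{a_i^3}{2}\,\alpha_i-\frac{a_i^4}{3}\,\E\,\zeta(|W_i+U_i|)\Big].\label{eq:stein}
\end{align}
Here $\alpha_i=\E(1-W_i^2/a_i^2)_+$, and $U_i$ is an independent variable with density proportional to $(a_i^2-u^2)_+$. It suffices to show that the $i$th term of Eq.~\eqref{eq:stein} is at most $a_i^3/4$.

For $c\ge1/\sqrt2$ and any real $y$,
\[
\big(1-(y+c)^2\big)_++\big(1-(y-c)^2\big)_+\le\max\{1,\,2-2c^2\}=1 .
\]
So if $a_j\ge a_i/\sqrt2$ for some $j\ne i$, averaging over $h_j$ gives $\alpha_i\le1/2$, as required. This covers every $i\ge2$.

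The remaining case is $i=1$ with $a_j<r/\sqrt2$ for all $j\ge2$. Using $(1-y^2)_+\le\cos^2y$, and $0\le\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$, we get
\[
\alpha_1\le\frac12+\frac12\prod_{j\ge2}\cos\frac{2a_j}{r}\le\frac12+\frac12e^{2-2/r^2}\le\frac12+\frac r{10}.
\]
The last step holds because $e^{2-2/r^2}/r$ increases on $(0,1)$ and is below $1/5$ at $r=1/\sqrt2$. Also, $\E(W_1+U_1)^2\le1$, so Jensen's inequality gives $\E\,\zeta(|W_1+U_1|)\ge\zeta(1)>0.3$. The first term of Eq.~\eqref{eq:stein} is therefore at most $r^3/4+r^4/20-r^4/10\le r^3/4$.
\end{proof}

We turn to Lemma \ref{lem:gauss}. Write $M=\sup_{u>0}e^{-u^2/2}\chi(\tau u)$. Discard all $z$ with $\lambda_z=0$; if none remain, then $\Gamma=0$. Put
\begin{equation*}
b_z=\artanh(\tau q_z),\quad x_z=\frac{b_z}{\tau},\quad s=\Big(\sum_zx_z^2\Big)^{1/2},\quad a_z=\frac{x_z}{s},\quad\beta=\tau s .
\end{equation*}
Let $W$ and $\rho\le1$ be as in Lemma \ref{lem:khin}. Then $\E|W|\le\kappa\mu$, where
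\[
\kappa=\min\{1/\mu,\;1+\rho/(4\mu)\}\ge1 .
\]
Since $1\pm\tau q_zh_z=e^{\pm b_zh_z}/\cosh b_z$,
\begin{equation}\label{eq:Gamma}
\Gamma=\E\sinh|\beta W|\cdot\prod_z\frac{(1+\lambda_z)e^{-\lambda_z}}{\cosh b_z}.
\end{equation}

First, we bound the expectation by a comparison that goes back to Eaton \cite{eaton}. The function $g(y)=\sinh|y|-|y|$ has the convex second derivative $\sinh|y|$. For fixed $y$, the derivative of $u\mapsto g(y+\sqrt u)+g(y-\sqrt u)$ is
\[
\frac12\int_0^1\big[g''(y+v\sqrt u)+g''(y-v\sqrt u)\big]\,dv,
\]
which is nondecreasing in $u$. By Jensen's inequality, replacing a uniform sign by a standard normal variable therefore cannot decrease the expectation of $g$. Doing so for one sign at a time gives $\E\,g(\beta W)\le\E\,g(\beta\xi)$. Since $\beta\mu\le\E\sinh|\beta\xi|=e^{\beta^2/2}\chi(\beta)$, we deduce that
\begin{equation}\label{eq:sinh}
\E\sinh|\beta W|\le e^{\beta^2/2}\chi(\beta)+\beta\,(\E|W|-\mu)\le\kappa\,e^{\beta^2/2}\chi(\beta).
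\end{equation}

Second, we bound the product. By concavity, $q_z=\tanh(\tau x_z)/\tau\ge\tanh x_z$, so $\lambda_z\ge(e^{2x_z}-1)/2$. As $\lambda-\log(1+\lambda)$ is increasing,
\[
\lambda_z-\log(1+\lambda_z)\ge\frac{e^{2x_z}-1}2-x_z-\log\cosh x_z\ge x_z^2+\frac23x_z^3+\frac13x_z^4-\log\cosh x_z .
\]
Also, $b_z^2/2-\log\cosh b_z\le x_z^2/2-\log\cosh x_z$ because $b_z\le x_z$, and $\sum_za_z^4\ge\rho^2$ by the Cauchy--Schwarz inequality. Inserting these facts and Eq.~\eqref{eq:sinh} into Eq.~\eqref{eq:Gamma}, with $\beta^2=\sum_zb_z^2$, yields
\begin{equation}\label{eq:scalar}
\Gamma\le\kappa\,\chi(\tau s)\exp\Big(-\frac{s^2}2-\frac23\rho s^3-\frac13\rho^2s^4\Big).
\end{equation}

It remains to compare this with $M$. Let $s_0=\sqrt3/2$. If $s\ge s_0$, then $\frac23s^3>0.43>1/(4\mu)$. So $\kappa\le\exp(\frac23\rho s^3)$, and $\Gamma\le e^{-s^2/2}\chi(\tau s)\le M$.

Suppose then that $s<s_0$. The function $y\mapsto\int_0^1e^{y(1/6-u^2/2)}du$ is convex with derivative zero at $y=0$. By Eq.~\eqref{eq:chi} and $\tau\le1$, it follows that $e^{y^2/6}\chi(\tau y)/y$ is nondecreasing in $y>0$. Therefore
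\[
e^{s^2/6}\chi(\tau s)\le\frac s{s_0}\,e^{1/8}\chi(\tau s_0)\le\frac s{s_0}\,e^{1/2}M .
\]
Put $\nu=1+\rho s/2$ and $w=s\nu/s_0$. The exponent in Eq.~\eqref{eq:scalar} is at most $s^2/6-\frac23s^2\nu^2=s^2/6-w^2/2$. Hence
\begin{equation}\label{eq:last}
\Gamma\le M\cdot\frac\kappa\nu\cdot w\,e^{(1-w^2)/2}.
\end{equation}
Since $we^{(1-w^2)/2}\le1$, we are done if $\kappa\le\nu$.

Otherwise, put $d=1/(2\mu)-s$. From $0<\kappa-\nu\le\rho d/2$, we get $d>0$ and $\kappa/\nu\le1+d/2$. From $\nu<\kappa\le1/\mu$, we get
\[
w\le\frac{s}{\mu s_0}=\frac{\pi}{2\sqrt3}-\sqrt{\frac{2\pi}3}\;d\le1-(0.093+1.44\,d).
\]
Thus $(1-w)^2\ge4\cdot0.093\cdot1.44\,d\ge d/2$. For $0<w\le1$, we have $\log w\le-(1-w)-(1-w)^2/2$, and so $we^{(1-w^2)/2}\le e^{-(1-w)^2}$. Eq.~\eqref{eq:last} now gives $\Gamma\le M(1+d/2)e^{-d/2}\le M$. \qed

\section{Proof of Theorem \ref{thm:local}}\label{app:local}
We repeat the proof of Theorem \ref{thm:main}, but draw only a fraction $\eta$ of the examples from the pool. All implied constants are absolute. Put $k=\eta m$. Taking $c_0\ge4$, we may assume that $k\ge4$. Let $N=\lfloor k^2/s^2\rfloor\ge k^2/2$.

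Draw $Y_1,\ldots,Y_N$ and $\xi$ as before. Independently, let each label $I_i$ equal $0$ with probability $1-\eta$ and be uniform on $\{1,\ldots,N\}$ otherwise. Let $Z_i$ be a fresh draw from $P$ if $I_i=0$, and let $Z_i=Y_{I_i}$ if not. Given the pool, the examples are i.i.d.\ from $(1-\eta)P+\frac\eta N\sum_j\delta_{Y_j}$, which is within distance $\eta$ of $P$.

Let $K$ be the number of positions with a nonzero label, so that $K$ is binomial with mean $k$. Let $D\le K$ be the number of distinct nonzero labels. Define $\phi$, $\bar f$, $A$, $A'$, and $\mathcal F$ as before. Since $\E|A+A'|\le k+\sqrt N/2$, the argument for Eq.~\eqref{eq:pool} gives
\[
\Cm_\eta(\LL,P)\ge\E\Big[\phi(H)\Big(\bar f-\frac\eta N(A+A')\Big)\Big]\ge\E[\phi(H)\bar f\,]-O(1/k).
\]
The event $D>N/2$ has probability $O(1/k)$. Outside it, Lemma \ref{lem:sign} applies given $\mathcal F$ with error $O(1/k)$ and with $1-D/N\le4V/N\le1$. Because $y\chi'(y)$ is bounded, replacing $V$ by $N/4$ costs $O(D/N)$. Therefore
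\begin{equation}\label{eq:loc1}
\Cm_\eta(\LL,P)\ge\E\big[\bar f\,\chi(2A/\sqrt N)\big]-O(1/k).
\end{equation}

Next, we compare $A$ with $K\bar f$. Let $B$ be the set of positions whose label is nonzero and shared with another position. Then $\E|B|\le m^2\eta^2/N\le2$. Let $X$ be the set of the other positions with a nonzero label. Given $K$, $B$, and $(I_i)_{i\in B}$, the set $X$ is a uniformly random subset of the complement of $B$, of size $K-|B|$. Given all the labels, the law of $(S_m,H)$ depends only on $B$ and $(I_i)_{i\in B}$. So $X$ is still uniform given $\mathcal G=\sigma(K,B,(I_i)_{i\in B},S_m,H)$.

Now $A$ equals $\sum_{i\in X}f_H(Z_i)$ plus a $\mathcal G$-measurable term of absolute value at most $|B|$. By the formulas for sampling without replacement,
\[
\operatorname{Var}(A\,|\,\mathcal G)\le K/4,\qquad \big|\E[A\,|\,\mathcal G]-K\bar f\,\big|\le3|B| .
\]
The second bound is immediate if $|B|=m$, and otherwise it uses $(m-|B|)\,\big|\frac{K-|B|}{m-|B|}-\frac Km\big|\le|B|$. Since $\chi'$ and $\chi''$ are bounded, Taylor's theorem about the conditional mean gives
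\[
\E\big[\chi(2A/\sqrt N)\,\big|\,\mathcal G\big]=\chi(2K\bar f/\sqrt N)+O\big(|B|/\sqrt N+K/N\big).
\]
Substitute this into Eq.~\eqref{eq:loc1}. The integrand is again nonnegative, so we may keep only the event $B=\emptyset$:
\begin{equation}\label{eq:loc2}
\Cm_\eta(\LL,P)\ge\E\Big[\1\{B=\emptyset\}\,|\bar f|\,\chi\big(2K|\bar f|/\sqrt N\big)\Big]-O(1/k).
\end{equation}

Given any labels with $B=\emptyset$, the variable $\bar f$ has the law of $G$. Moreover, since $0\le e^{-y}-(1-y)_+\le y^2/2$ for $y\ge0$,
\[
\PP\{B=\emptyset\,|\,K\}=\prod_{i<K}(1-i/N)_+=e^{-K^2/(2N)}+O(K/N+K^3/N^2),
\]
and the error term has mean $O(1/k)$. Writing $\Lambda(u)=\E\,\psi_u(|G|)$, Eq.~\eqref{eq:loc2} becomes
\[
\Cm_\eta(\LL,P)\ge\E\,\Lambda(K/\sqrt N)-O(1/k).
\]
The first two derivatives of $\Lambda$ are bounded by absolute constants, while $K/\sqrt N$ has mean $s+O(1/N)$ and variance at most $k/N=O(1/k)$. By Taylor's theorem, $\E\,\Lambda(K/\sqrt N)=\Lambda(s)+O(1/k)$, which proves the theorem. \qed

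\end{document}
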